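\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\numberwithin{equation}{section}

\begin{document}

\title{On the maximum number of Pareto eigenvalues for definite tensor pairs of large even order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ling, He and Qi bounded the number of Pareto eigenvalues of a pair $(\A,\B)$ of $m$-th order $n$-dimensional tensors by $nm^{n-1}$. We study the true maximum for even $m$ and for {\it regular} pairs, those in which no principal subpair has an identically zero characteristic polynomial. First, we show that a regular pair with $\B$ positive definite has at most $nm^{n-1}-2^{n-1}+1$ Pareto eigenvalues. Then, we show that an exponential loss occurs without any sign condition on $\B$: for $n\geq3$, every regular pair of even order misses $nm^{n-1}$ by at least $(2^{n-2}-1)/6$. Finally, we prove that the first bound is the exact maximum for every $n$ and every even $m$ that is sufficiently large in terms of $n$. The extremal pairs, which are not required to be symmetric, are obtained from Abel's theorem on singular real curves.
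\keywords{Higher-order tensor \and Eigenvalue complementarity problem \and Pareto eigenvalue \and Topological degree \and Real algebraic curve}
\end{abstract}

\section{Introduction}\label{Introd}

Given two matrices $A,B\in\R^{n\times n}$, the {\it eigenvalue complementarity problem} asks for a scalar $\lambda$ and a nonzero vector $x$ with
$$
0\leq x\perp(\lambda B-A)x\geq0.
$$
Such a $\lambda$ is called a Pareto eigenvalue. These numbers describe the exponential solutions of dynamical systems with unilateral constraints \cite{See99}. Unlike classical eigenvalues, they can be exponentially many, and their maximum number has been studied since the beginning of the subject. For $B=I$, this maximum lies between $3(2^{n-1}-1)$ and $n2^{n-1}-(n-1)$, see \cite{See99,SV11} and the refinements in \cite{BS20}. It equals $1$, $3$ and $9$ for $n=1,2,3$. Recently, Adly \cite{Ad26} used a fixed point index argument to show that it equals $23$ for $n=4$.

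Eigenvalues of tensors go back to Qi \cite{Q05} and Lim \cite{Lim05}, and their Pareto version to Song and Qi \cite{SQ16}. For a real $m$-th order $n$-dimensional tensor $\A=(a_{i_1\cdots i_m})$, write
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=\langle x,\A x^{m-1}\rangle .
$$
No symmetry is assumed, so any $n$ real forms of degree $m-1$ can be written as $\A x^{m-1}$. A tensor $\B$ is {\it positive definite} if $\B x^m>0$ for all real $x\neq0$, and {\it strictly copositive} if this holds for all nonzero $x\geq0$. For even $m$, the unit tensor $\mathcal I$, given by $(\mathcal Ix^{m-1})_i=x_i^{m-1}$, is positive definite.

Ling, He and Qi \cite{LHQ16} studied the {\it tensor generalized eigenvalue complementarity problem} (TGEiCP) over a closed convex cone $K$ with dual cone $K^*$. It consists in finding $\lambda\in\R$ and $x\neq0$ such that
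\begin{equation}\label{TGEiCP}
x\in K,\qquad w:=(\lambda\B-\A)x^{m-1}\in K^*,\qquad \langle x,w\rangle=0 .
\end{equation}
Then $\lambda$ is a $K$-eigenvalue of $(\A,\B)$, and a Pareto eigenvalue if $K=\R^n_+$. We denote the set of Pareto eigenvalues by $\sigma(\A,\B)$. To count them, one needs the following condition.

\begin{definition}\label{DefReg}
For a nonempty index set $J$, let $\chi_J(\lambda)$ be the resultant of the $|J|$ forms $(\lambda\B_J-\A_J)x^{m-1}$, where $\A_J$ and $\B_J$ are the principal sub-tensors. The pair $(\A,\B)$ is {\it regular} if none of the polynomials $\chi_J$ is identically zero.
\end{definition}

Every pair $(\A,\mathcal I)$ is regular. For regular pairs, the proof of \cite[Theorem 4.1]{LHQ16} gives
\begin{equation}\label{LHQ}
|\sigma(\A,\B)|\leq\delta_{m,n}:=nm^{n-1},
\end{equation}
while the example of exponential growth in that paper has $2^n-1$ Pareto eigenvalues. Fan, Nie and Zhou \cite{FNZ18} obtained a similar upper bound, together with a bound for the eigenvectors of generic pairs. These estimates count complex solutions and ignore the inequalities in \eqref{TGEiCP}. For unconstrained Z-eigenvectors, Kozhasov \cite{K18} proved that the complex count is attained by real solutions. It is natural to ask how much of \eqref{LHQ} survives once signs are imposed.

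This paper makes three contributions to that question, all for regular pairs of even order. The first is that, for positive definite $\B$,
\begin{equation}\label{Main}
|\sigma(\A,\B)|\leq nm^{n-1}-2^{n-1}+1 .
\end{equation}
The reason is that the solutions counted in \eqref{LHQ} are shared among all orthants of $\R^n$, and TGEiCP is solvable on each of them. The second is that, for $n\geq3$ and arbitrary $\B$, at least $(2^{n-2}-1)/6$ eigenvalues are still lost. The third and main one is that \eqref{Main} is attained for every $n$ and every even $m\geq m_0(n)$. Thus the maximum is known exactly in this range, and its distance from $\delta_{m,n}$ does not depend on the order. Our proof gives no explicit value of $m_0(n)$, and it constructs $\B$ together with $\A$. We do not claim that \eqref{Main} is sharp for $\B=\mathcal I$ or for symmetric pairs.

The paper is organized as follows. Section \ref{SecReg} collects facts on regular and generic pairs. The two upper bounds are proved in Section \ref{SecUpper}. In Section \ref{SecCurve}, we construct forms of odd degree whose zeros on a given curve lie, with few exceptions, on prescribed real arcs. These forms are used in Section \ref{SecSharp} to build the extremal pairs. Section \ref{SecCon} lists the questions that remain open.

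\medskip
\noindent{\bf Notation.} Throughout, $m\geq2$ is even, $d:=m-1$ and $N:=\{1,\ldots,n\}$. We write $F(x,\lambda):=(\lambda\B-\A)x^{m-1}$. The unit vectors are $e_1,\ldots,e_n$, the componentwise product is $x\circ y$, and $z^\pm:=\max\{\pm z,0\}$. For $\varepsilon\in\{1,-1\}^n$, let $K_\varepsilon:=\{x:\varepsilon\circ x\geq0\}$. We call $\{\varepsilon,-\varepsilon\}$ a {\it sign class}, and say that it is {\it mixed} if $\varepsilon$ is not constant. There are $2^{n-1}-1$ mixed classes. Complex projective space is denoted by $\PP^k$. A solution of a square system is {\it nondegenerate} if the Jacobian matrix, taken in an affine chart, is invertible there.

\section{Regular and generic tensor pairs}\label{SecReg}

We use the following properties of the resultant, see \cite[Chapter 13]{GKZ94}.

\begin{proposition}\label{PropRes}
The resultant of $k$ forms of degree $d$ in $k$ variables is an irreducible polynomial in their coefficients, homogeneous of degree $d^{k-1}$ in the coefficients of each form. It vanishes if and only if the forms have a common zero in $\PP^{k-1}$.
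\end{proposition}

Put $\chi:=\prod_{J\neq\emptyset}\chi_J$. Its degree is at most $\sum_k\binom nk kd^{k-1}=\delta_{m,n}$. Every $K_\varepsilon$-eigenpair solves
\begin{equation}\label{Prod}
x_iF_i(x,\lambda)=0\quad(i\in N),\qquad x\neq0,
\end{equation}
and a complex solution of \eqref{Prod} with support $J$ satisfies $\chi_J(\lambda)=0$. This gives \eqref{LHQ}.

\begin{example}
Let $m=4$, $n=2$, $\A x^3=x_1^2\,x$ and $\B x^3=(x_1^2+x_2^2)\,x$. Then $\B$ is positive definite, and $\A x^3$ and $\B x^3$ have no common nonzero complex root, which is the hypothesis stated in \cite[Theorem 4.1]{LHQ16}. Nevertheless $\sigma(\A,\B)=[0,1]$. This is why we work with Definition \ref{DefReg}.
\end{example}

\begin{lemma}\label{LemSimple}
Let $\bar\lambda$ be a simple root of $\chi$, say $\chi_J(\bar\lambda)=0$.
\begin{itemize}
\item[(1)] For $\lambda=\bar\lambda$, system \eqref{Prod} has a unique solution $\bar x$ up to scaling. Its support is $J$, and $F_i(\bar x,\bar\lambda)\neq0$ for $i\notin J$. If $\bar\lambda$ is real, then $\bar x$ can be taken real.
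\item[(2)] If $\bar\lambda$ is a Pareto eigenvalue, then so is the nearby root of every sufficiently close real pair.
\end{itemize}
\end{lemma}

\begin{proof}
The systems of forms that vanish at a given point make up a linear space, on which the resultant is zero. The spaces belonging to two distinct projective points span the space of all systems. Hence, if $(\bar\lambda\B_J-\A_J)x^{m-1}$ had two projective zeros, the differential of the resultant would vanish at this system, and $\chi_J'(\bar\lambda)=0$. So there is exactly one zero $\bar x$, which we extend by zeros outside $J$.

No other factor of $\chi$ vanishes at $\bar\lambda$. Therefore every solution of \eqref{Prod} has support $J$. Also $F_i(\bar x,\bar\lambda)\neq0$ for $i\notin J$, since otherwise $\chi_{J\cup\{i\}}(\bar\lambda)=0$. Reality follows from uniqueness. This proves (1).

For a close real pair, the nearby root is a real simple root of $\chi$ and belongs to $\chi_J$. Its solution is real by (1). By compactness of projective space and uniqueness, it tends to $\bar x$ as the pair tends to $(\A,\B)$. The strict inequalities $\bar x_i>0$ on $J$ and $F_i>0$ outside $J$ are thus preserved.
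\qed\end{proof}

We call a pair {\it generic} if $\chi$ has $\delta_{m,n}$ distinct roots and, for every $J$, all solutions $(\lambda,[x])$ of $(\lambda\B_J-\A_J)x^{m-1}=0$ are nondegenerate. Generic pairs are regular, and their principal subpairs are generic.

\begin{lemma}\label{LemGeneric}
Generic pairs are dense among real pairs. For a generic pair, each real root of $\chi$ is a $K_\varepsilon$-eigenvalue for exactly one sign class.
\end{lemma}

\begin{proof}
Regard the resultants of the principal sub-tensors as polynomials in the entries of one tensor. They are irreducible, and they are pairwise nonproportional because they involve different sets of rows. Their product is thus a square-free form of degree $\delta_{m,n}$, and its restriction to a general line $\lambda\B-\A$ has $\delta_{m,n}$ distinct roots. Nondegeneracy holds for general pairs by Bertini's theorem on $\PP^1\times\PP^{|J|-1}$. So both properties hold on a nonempty Zariski open set, whose real points are dense.

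For a real root, take $x$ as in Lemma \ref{LemSimple} and put $w=F(x,\lambda)$. For each $i$, exactly one of $x_i$ and $w_i$ is nonzero. Since $d$ is odd, replacing $x$ by $-x$ replaces $w$ by $-w$. The class in question is therefore that of ${\rm sign}(x+w)$.
\qed\end{proof}

We call a Pareto eigenpair with support $J$ {\it stable} if $w_i>0$ for all $i\notin J$ and it is a nondegenerate solution of $(\lambda\B_J-\A_J)x^{m-1}=0$. By the implicit function theorem, stable eigenpairs persist under small perturbations of the pair.

\begin{lemma}\label{LemStable}
Every Pareto eigenpair $(\bar\lambda,\bar x)$ of $(\A,\B)$ is a stable Pareto eigenpair of pairs arbitrarily close to $(\A,\B)$.
\end{lemma}

\begin{proof}
Let $J$ be the support, and scale so that $\bar x_j=1$ for some $j\in J$. Replace $F_i$ by $F_i+\eta g_i$, where
$$
g_j=(\lambda-\bar\lambda)x_j^d,\qquad g_i=(x_i-\bar x_ix_j)x_j^{d-1}\ \ (i\in J\setminus\{j\}),\qquad g_i=x_j^d\ \ (i\notin J).
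$$
For $\eta>0$, the eigenpair is preserved and $w_i>0$ outside $J$. The Jacobian matrix with respect to $\lambda$ and $x_i$, $i\in J\setminus\{j\}$, changes by $\eta$ times the identity. It is thus invertible for all small $\eta>0$.
\qed\end{proof}

\section{Upper bounds for the number of Pareto eigenvalues}\label{SecUpper}

When $\B$ is positive definite, \cite[Theorem 2.1]{LHQ16} provides an eigenvalue on every orthant. For generic pairs, this and Lemma \ref{LemGeneric} already give \eqref{Main}. To cover all regular pairs, we need eigenvalues that survive perturbation. We find them with the degree of the normal map, a standard tool for complementarity problems \cite{FP03}.

\begin{theorem}\label{ThDefinite}
Let $(\A,\B)$ be a regular pair of even order $m$ and dimension $n$. If $\B$ is positive definite, then $|\sigma(\A,\B)|\leq nm^{n-1}-2^{n-1}+1$.
\end{theorem}

\begin{proof}
Fix one sign vector $\varepsilon$ in each mixed class, and define
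$$
G^\varepsilon_\lambda(z):=\varepsilon\circ F(\varepsilon\circ z^+,\lambda)-z^-,\qquad z\in\R^n .
$$
A zero $z\neq0$ of this map gives the $K_\varepsilon$-eigenvector $x=\varepsilon\circ z^+$. Hence the Brouwer degree of $G^\varepsilon_\lambda$ on the unit ball is defined, and locally constant in $\lambda$, away from the roots of $\chi$.

For large positive $\lambda$, we have $\langle x,F(x,\lambda)\rangle>0$ for all $x\neq0$. Deforming $F$ linearly into $x\mapsto x$ keeps this inequality. Since $\langle z^+,z^-\rangle=0$, no zero $z\neq0$ appears during the deformation. It ends at the identity map, so the degree is $1$. For large negative $\lambda$, we deform $F$ into $x\mapsto-x$ in the same way. The final map $-z^+-z^-$ takes values in $-\R^n_+$, so the degree is $0$. We can therefore choose a real root $\lambda_\varepsilon$ of $\chi$ across which the degree changes.

Let $\bar\lambda$ be a real root of $\chi$, of multiplicity $\mu(\bar\lambda)$. Let $t(\bar\lambda)$ be the number of mixed classes with $\lambda_\varepsilon=\bar\lambda$. Put $p(\bar\lambda)=1$ if $\bar\lambda\in\sigma(\A,\B)$, and $p(\bar\lambda)=0$ otherwise. We claim that
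\begin{equation}\label{Mult}
\mu(\bar\lambda)\geq t(\bar\lambda)+p(\bar\lambda).
\end{equation}
Take a closed disc centred at $\bar\lambda$ that contains no other root. Every sufficiently close pair has $\mu(\bar\lambda)$ roots in this disc, and it has the same degrees as $(\A,\B)$ at the two real boundary points. So it has a $K_\varepsilon$-eigenvalue in the disc whenever $\lambda_\varepsilon=\bar\lambda$. By Lemmas \ref{LemGeneric} and \ref{LemStable}, we can choose such a pair which is generic and, if $p(\bar\lambda)=1$, also has a Pareto eigenvalue in the disc. These $t(\bar\lambda)+p(\bar\lambda)$ eigenvalues belong to different sign classes, so they are distinct by Lemma \ref{LemGeneric}. This proves \eqref{Mult}.

Summing \eqref{Mult} over the real roots gives $\delta_{m,n}\geq2^{n-1}-1+|\sigma(\A,\B)|$.
\qed\end{proof}

If $\B$ is not positive definite, an orthant may carry no eigenvalue at all. A parity argument shows that exponentially many eigenvalues are lost even then.

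\begin{theorem}\label{ThGeneral}
Let $(\A,\B)$ be a regular pair of even order $m$ and dimension $n\geq3$. Then
$$
|\sigma(\A,\B)|\leq nm^{n-1}-\frac{2^{n-2}-1}{6}.
$$
\end{theorem}

\begin{proof}
We first consider a generic pair with $n$ odd. Call a root of $\chi$ {\it lost} if it is not a Pareto eigenvalue. To a lost root, with solution $x$ and $w=F(x,\lambda)$, we attach at most three sign classes. The first is that of the vector equal to $1$ on the support of $x$ and to $-1$ elsewhere. If the root is real, we also attach the classes of ${\rm sign}(x+w)$ and ${\rm sign}(x-w)$.

Suppose that a mixed class $\{\varepsilon,-\varepsilon\}$ is attached to no lost root, and let $J=\{i:\varepsilon_i=1\}$. On the closed $n$-dimensional manifold $\{\|z\|=1\}\times(\R/2\pi\mathbb Z)$, consider the map
$$
G(z,\theta):=\varepsilon\circ\big[(\cos\theta\,\B-\sin\theta\,\A)(\varepsilon\circ z^+)^{m-1}\big]-z^-\in\R^n .
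$$
It has no zero with $\sin\theta=0$. Indeed, each $\chi_I$ has full degree, so the resultant of each $\B_I$ is nonzero. For the other zeros, put $\lambda=\cot\theta$ and $x=\varepsilon\circ z^+$. A zero with $\sin\theta>0$ has ${\rm sign}(x+w)=\varepsilon$. Its root would be lost, so there is no such zero.

The zeros with $\sin\theta<0$ correspond bijectively to the real roots with ${\rm sign}(x-w)=\pm\varepsilon$. By our supposition, these are the Pareto eigenvalues with support $J$ or $N\setminus J$. No root with either support is lost, so their number is
$$
|J|d^{|J|-1}+(n-|J|)d^{n-|J|-1}\equiv n\equiv1\pmod2 .
$$
At each of these zeros all $z_i$ are nonzero, so $G$ is smooth nearby. Extend $G$ to all $z$ by the same formula. By nondegeneracy, the kernel of its differential is spanned by $(z^+-d\,z^-,0)$, which is not tangent to the sphere. Hence all zeros of $G$ are regular. But a map from a closed $n$-manifold to $\R^n$ has degree zero modulo $2$, a contradiction. Thus at least $(2^{n-1}-1)/3$ roots are lost.

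For a generic pair with $n$ even, apply this to a principal subpair of dimension $n-1$. By Lemma \ref{LemSimple}, its lost roots are lost for the whole pair. In both cases, a generic pair has at most $\delta_{m,n}-(2^{n-2}-1)/3$ Pareto eigenvalues.

Now let the pair be regular. Suppose that $p_1$ of its Pareto eigenvalues are simple roots of $\chi$ and $p_2$ are multiple roots, so that $p_1+2p_2\leq\delta_{m,n}$. Passing to a close generic pair and using Lemma \ref{LemSimple}(2), we get $p_1\leq\delta_{m,n}-(2^{n-2}-1)/3$. Adding the two inequalities proves the theorem.
\qed\end{proof}

\section{Forms with many real zeros on a curve}\label{SecCurve}

Most eigenvectors of our extremal pairs will lie near the zeros of one form of odd degree on a fixed singular curve. This section provides that form. The idea of making a divisor of large degree totally real by means of the Jacobian is due to Scheiderer \cite{Sch00}, and Monnier \cite{Mon05} studied it for singular curves. We need to control, in addition, the position of the zeros and finitely many signs. We use Abel's theorem with a modulus, due to Rosenlicht \cite{Ros54}, see also \cite[Chapter V]{Ser88}.

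\begin{proposition}\label{PropAbel}
Let $X$ be a compact connected Riemann surface and $\mathfrak m$ a nonzero effective divisor on $X$. Let $\gamma$ be an integral $1$-chain in $X\setminus{\rm supp}\,\mathfrak m$ such that $\int_\gamma\omega=0$ for every meromorphic differential $\omega$ with ${\rm div}\,\omega\geq-\mathfrak m$. Then $\partial\gamma$ is the divisor of a unique meromorphic function $f$ with $f\equiv1$ modulo $\mathfrak m$.
\end{proposition}

\begin{lemma}\label{LemMove}
Let $C\subset\PP^{n-1}$ be a reduced projective curve defined over $\R$. Let $\Sigma\subset\PP^{n-1}$ be a finite set, invariant under conjugation, that contains the singular points of $C$. Let $\Psi$ be a real quadratic form and $L$ a real linear form, both without zeros on $\Sigma$. Assume that
\begin{itemize}
\item[(i)] all zeros of $\Psi$ on $C$ are real and simple;
\item[(ii)] on each irreducible component $X$ of $C$, the form $L$ has finitely many zeros, and the real ones, if any, lie in one connected component of $X(\R)\setminus\Sigma$.
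\end{itemize}
Let $U$ be a neighbourhood in $C(\R)$ of the zeros of $\Psi$. Then, for every sufficiently large $\nu$, there is a real form $\Phi$ of degree $2\nu+1$ such that
\begin{itemize}
\item[(1)] on each component $X$, the form $\Phi$ has $(2\nu+1)\deg X$ simple zeros in $U$ if $\deg X$ is even, and at least $(2\nu+1)\deg X-1$ if $\deg X$ is odd;
\item[(2)] $\Phi/(L\Psi^\nu)>0$ at the real points of $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Each component contains a zero of $\Psi$, which is a smooth real point of $C$. So each component is defined over $\R$ and contains an arc of $U$. We shrink $U$ so that it is open and avoids $\Sigma$. By adding conjugate pairs of nonreal points to $\Sigma$, we may assume that $\Sigma$ meets every component.

On the normalization $\tilde X$ of a component $X$, let $\mathfrak m$ be a large multiple of the sum of the points above $\Sigma$, so that it dominates the conductor of $C$. Then any family of meromorphic functions, one on each $\tilde X$ and each congruent to $1$ modulo $\mathfrak m$, defines a function on $C$ that is regular and equal to $1$ at the points of $C\cap\Sigma$. Let $\omega=(\omega_1,\ldots,\omega_g)$ be a basis, defined over $\R$, of the differentials on $\tilde X$ with poles bounded by $\mathfrak m$. A nonzero differential in this space has at most $M:=2\,{\rm genus}(\tilde X)-2+\deg\mathfrak m$ zeros outside $\mathfrak m$.

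\smallskip
{\it Step 1: a divisor that absorbs small errors.} Real quadratic forms close to $\Psi$ have all their zeros on $C$ simple and in $U$. They also have the sign of $\Psi$ at the real points of $\Sigma$. Choose general such forms $\Psi_1,\ldots,\Psi_a$, with $a$ so large that on each component their product cuts a reduced divisor $D=q_1+\cdots+q_s$ with $s>M+1$. For real points $q_i'$ in small disjoint arcs of $U$ around the $q_i$, put
$$
\alpha(q_1',\ldots,q_s'):=\sum_{i=1}^s\int_{q_i}^{q_i'}\omega\in\R^g .
$$
No nonzero combination of $\omega_1,\ldots,\omega_g$ vanishes at $s-1$ of these points. Hence $\alpha$ is a submersion, and it remains one when any single variable is frozen. For every small $v\in\R^g$, the fibre $\alpha^{-1}(v)$ is therefore a nonempty manifold on which each coordinate is a submersion. In particular, it contains tuples that avoid any prescribed finite set.

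\smallskip
{\it Step 2: moving the zeros of $L$ into $U$.} Let $P$ be the divisor of $L$ on $X$. Split it into conjugate pairs and pairs of real points. One real point is left over if $\deg X$ is odd, and none otherwise. For each pair $p,p'$, choose two new distinct points $b,b'$ on one arc of $U\cap X$. Choose also a path $\beta$ from $p$ to $b$ in $\tilde X\setminus{\rm supp}\,\mathfrak m$, and form the chain
$$
\beta+\bar\beta+[b,b']\quad\mbox{or}\quad\beta+\bar\beta+[b,b']+[p',p],
$$
according as the pair is conjugate or real. Here the brackets denote real arcs avoiding $\Sigma$, and the last one exists by (ii). In both cases the chain is invariant under conjugation and has boundary $b+b'-p-p'$.

Let $\gamma$ be the sum of these chains. Then $v:=\int_\gamma\omega$ is real. The divisor $P':=P+\partial\gamma$ is effective and reduced, and all its points, except possibly the leftover one, lie in $U$.

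\smallskip
{\it Step 3: correcting the divisor class.} Take one large integer $k$ for all components. By Step 1, there are divisors $D_1,\ldots,D_k$ in $\alpha^{-1}(-v/k)$ that are disjoint from each other and from $P'$. The chain consisting of $\gamma$ and the short arcs from $D$ to $D_1,\ldots,D_k$ has integral zero. By Proposition \ref{PropAbel}, there is a function $f\equiv1$ modulo $\mathfrak m$ with
$$
{\rm div}\,f=P'-P+D_1+\cdots+D_k-kD .
$$
It is real by uniqueness. Taking all components together, $fL(\Psi_1\cdots\Psi_a)^k$ is a real regular section of $\mathcal O_C(2ak+1)$, whose divisor on $X$ is $P'+D_1+\cdots+D_k$. Extend it to the reduced scheme $C\cup\Sigma$ by putting $f=1$ on $\Sigma\setminus C$.

For large $k$, every such section is the restriction of a form, by Serre's vanishing theorem \cite[Theorem III.5.2]{Har77}. Averaging this form with its conjugate makes it real. This proves the lemma for $\nu=ak$. For larger $\nu$, multiply by further general real quadratic forms close to $\Psi$.
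\qed\end{proof}

\section{Sharpness of the bound for large even order}\label{SecSharp}

In this section $n\geq2$ is fixed. We first build a curve that does not depend on the order, and then turn the forms given by Lemma \ref{LemMove} into tensors.

\subsection{A family of curves}

Put $\ell_i(x):=x_1+\cdots+x_{i-1}$, so that $\ell_1=0$. Let $T=\{t_0<\cdots<t_k\}\subseteq N$. On the vectors supported in $T$, the equations $x_i=u\,\ell_i(x)$, $i\in T\setminus\{t_0\}$, have exactly one projective solution for each $u\in\PP^1$. It is
\begin{equation}\label{Chain}
x_{t_0}=1,\qquad x_{t_a}=u(1+u)^{a-1}\quad(1\leq a\leq k)
\end{equation}
for finite $u$, and $e_{t_k}$ for $u=\infty$. If $k\geq1$, these points form a smooth rational normal curve $C_T$ of degree $k$.

\begin{lemma}\label{LemQuadric}
There is a real quadratic form $\Psi$, positive at $e_1,\ldots,e_n$, that has $2k$ simple zeros with $0<u<\infty$ on every curve $C_T$ with $|T|=k+1\geq2$.
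\end{lemma}

\begin{proof}
Put $y_i=\eta^{2^i}x_i$ and $\Psi=\sum_iy_i^2-3\sum_{i<l}y_iy_l$, where $\eta>0$ is small. Clearly $\Psi(e_i)>0$. At the point \eqref{Chain} with $u=\eta^{-v}$ and $v>0$ fixed, we have
$$
y_{t_a}=(1+o(1))\,\eta^{2^{t_a}-av}\qquad\mbox{as }\eta\to0 .
$$
The numbers $v_a:=2^{t_a}-2^{t_{a-1}}$ are strictly increasing positive integers. For $v=v_a$, the smallest exponent is attained exactly at the indices $a-1$ and $a$, so $\Psi<0$. For $v=v_a+\frac12$, it is attained only at $a$, so $\Psi>0$. Also $\Psi>0$ at $u=0$. We have found $2k$ sign changes of a polynomial in $u$ of degree at most $2k$. One small $\eta$ serves for all $T$.
\qed\end{proof}

We fix this $\Psi$. Let $L_0(x):=\sum_ic_ix_i$ with $c_i=n+1-i$. For small parameters $r,\kappa>0$, define the quadratic forms
\begin{equation}\label{Ellipsoid}
E_i(x):=(x_i-rL_0(x))(x_i-2rL_0(x))+\kappa\sum_{l=1}^nx_l^2,\qquad i\in N .
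\end{equation}
For real $x\neq0$, we have $E_i(x)>0$ whenever $x_i=0$ or $L_0(x)=0$.

A {\it type} is a pair $(T,S)$ of disjoint subsets of $N$ such that $T\neq\emptyset$ and every element of $S$ exceeds $j:=\min T$. Put $J:=T\cup S$ and $k:=|T|-1$. Let $\Gamma_{T,S}\subset\PP^1\times\PP^{n-1}$ be the set of solutions $(u,x)$ of
\begin{equation}\label{Type}
x_i=0\ \ (i\notin J),\qquad x_i=u\,\ell_i(x)\ \ (i\in T\setminus\{j\}),\qquad E_i(x)=0\ \ (i\in S).
\end{equation}
Let $C_{T,S}$ be its projection to $\PP^{n-1}$, so that $C_{T,\emptyset}=C_T$ for $k\geq1$. We call a real point of $\Gamma_{T,S}$ {\it admissible} if it can be scaled so that
\begin{equation}\label{Admissible}
0<u<\infty,\quad x_i>0\ (i\in J),\quad E_i(x)>0\ (i\notin S),\quad x_i<u\,\ell_i(x)\ (i\in S).
\end{equation}

\begin{lemma}\label{LemTypes}
If $r$ is sufficiently small, and $\kappa$ is sufficiently small in terms of $r$, then the following hold for every type.
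\begin{itemize}
\item[(1)] If $k\geq1$, then \eqref{Type} together with $\Psi=0$ has exactly $2^{|S|+1}k$ complex solutions. All of them are nondegenerate and admissible.
\item[(2)] If $k\geq1$, then the projection $\Gamma_{T,S}\to C_{T,S}$ is an isomorphism of varieties, and $C_{T,S}$ is a curve of degree $2^{|S|}k$.
\item[(3)] System \eqref{Type} together with $u=0$ has $2^{|S|}$ nondegenerate real solutions with $x\geq0$ and support $S\cup\{j\}$. At these points $\Psi>0$, and $E_i>0$ for $i\notin S$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $b_i\in\{1,2\}$ for $i\in S$, and replace $E_i=0$ by the linear equation $x_i=b_irL_0(x)$. For $r=0$, the resulting system together with $\Psi=0$ has the $2k$ nondegenerate solutions of Lemma \ref{LemQuadric}. They persist for small $r>0$. They then satisfy \eqref{Admissible} with $\kappa=0$, because the coordinates in $S$ are positive and of order $r$, while $u$ and the coordinates in $T$ stay bounded away from zero.

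At these points exactly one linear factor of $E_i$ vanishes for each $i\in S$. So, for $\kappa=0$, the choices of $(b_i)$ give $2^{|S|+1}k$ distinct nondegenerate admissible solutions. They persist for small $\kappa>0$. The same argument, started from the point $(0,e_j)$ and with $u=0$ in place of $\Psi=0$, proves (3).

For $r=\kappa=0$, the set $\Gamma_{T,S}$ equals $\Gamma_{T,\emptyset}$. By compactness, for small parameters the complex solution set in (1) lies in a small neighbourhood of a finite set. Being projective, it is finite. On $\PP^1\times\PP^{|J|-1}$ it is defined by $k$ equations of bidegree $(1,1)$ and $|S|+1$ equations of bidegree $(0,2)$. The B\'ezout number is $2^{|S|+1}k$, so there are no further solutions. This proves (1).

At each point of $\Gamma_{T,\emptyset}$, some $i\in T\setminus\{j\}$ has $(x_i,\ell_i(x))\neq(0,0)$. By compactness, the same holds on $\Gamma_{T,S}$ for small parameters. The projection thus has a regular inverse, given locally by $u=x_i/\ell_i(x)$. Every component of $C_{T,S}$ has dimension at least one, by the number of equations. It has dimension exactly one, since it meets $\Psi=0$ in a finite set. The degree now follows from (1).
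\qed\end{proof}

The next lemma is the central step. A form of odd degree loses one zero on each curve $C_T$ of odd degree, but it loses none on the curves with $S\neq\emptyset$. The term with $\kappa$ in \eqref{Ellipsoid} is there for this purpose.

\begin{lemma}\label{LemPhi}
Let $r$, and then $\kappa$, be sufficiently small. For every sufficiently large odd $d$, there is a real form $\Phi$ of degree $d$ with the following properties.
\begin{itemize}
\item[(1)] For every type with $k\geq1$, system \eqref{Type} together with $\Phi=0$ has at least $2^{|S|}kd$ nondegenerate admissible solutions, or at least $kd-1$ in the case where $S=\emptyset$ and $k$ is odd.
\item[(2)] $\Phi>0$ at the nonnegative vectors of Lemma \ref{LemTypes}(3).
\end{itemize}
\end{lemma}

\begin{proof}
Let $C$ be the union of all $C_{T,S}$ with $k\geq1$. Let $\Sigma$ consist of the singular points of $C$ and the points $x$ of Lemma \ref{LemTypes}(3). An admissible point determines its type, since $J$ is its support and $S=\{i:E_i(x)=0\}$. By Lemma \ref{LemTypes}(1), each zero of $\Psi$ on $C$ therefore lies on only one $C_{T,S}$. It is a smooth real point of $C$ and a simple zero. So $\Psi$ has no zero on $\Sigma$ and satisfies hypothesis (i) of Lemma \ref{LemMove}. Let $U$ be a neighbourhood of these zeros in $C(\R)$ that consists of admissible points at which the equations \eqref{Type} have independent differentials.

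We turn to hypothesis (ii). On $C_T$, formula \eqref{Chain} gives
$$
L_0=\sum_{a=0}^{k-1}(c_{t_a}-c_{t_{a+1}})(1+u)^a+c_{t_k}(1+u)^k .
$$
All coefficients are positive. Hence the real zeros lie in the interior of a compact interval $I_T\subset(-\infty,-1)$, which does not depend on $r$ and $\kappa$.

We check that the arc $u\in I_T$ of $C_T$ avoids $\Sigma$. Its points have support $T$ and coordinates of both signs, so they are not among those of Lemma \ref{LemTypes}(3). They lie on no other curve $C_{T'}$, because a point of $C_{T'}$ whose support is smaller than $T'$ has the form $e_i$ or $e_i-e_l$. Finally, for small $r$ all the forms $E_i$ are positive on the arc: for $i\in T$ because $x_i\neq0$ on a compact set, and for $i\notin T$ because $x_i=0$. So the arc meets no $C_{T',S}$ with $S\neq\emptyset$.

On the real quadrics $E_i=0$, the form $L_0$ has no zero at all. Now take a general real linear form $L$ close to $L_0$. It has positive coefficients, no zero on $\Sigma$, and finitely many zeros on $C$. Its real zeros on $C_T$ lie in $I_T$, and it has no real zero on $C_{T,S}$ when $S\neq\emptyset$. Thus (ii) holds. Moreover, every component of $C_{T,S}$ with $S\neq\emptyset$ is real and the zeros of $L$ on it come in conjugate pairs, so it has even degree. The assertions now follow from Lemma \ref{LemMove} and Lemma \ref{LemTypes}(2).
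\qed\end{proof}

\subsection{The extremal pairs}

We can now prove the main result of the paper.

\begin{theorem}\label{ThSharp}
For every $n$ there is an integer $m_0(n)$ with the following property. For every even $m\geq m_0(n)$, the maximum of $|\sigma(\A,\B)|$ over all regular pairs of order $m$ and dimension $n$ with $\B$ positive definite is exactly
$$
nm^{n-1}-2^{n-1}+1 .
$$
It is attained by a generic pair.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, and the upper bound is Theorem \ref{ThDefinite}. Let $n\geq2$. Fix $r$ and $\kappa$ as in Lemmas \ref{LemTypes} and \ref{LemPhi}, so small that
\begin{equation}\label{Close}
|E_i(x)-x_i^2|<\frac1{8n^2}\qquad\mbox{for all real $x$ with }\|x\|=1 .
\end{equation}
Let $d=m-1=2\nu+1$ be large, and let $\Phi$ be given by Lemma \ref{LemPhi}. Choose distinct positive numbers $\kappa_1,\ldots,\kappa_\nu$ very close to $\kappa$. Let $E_{i,a}$ be the form \eqref{Ellipsoid} with $\kappa_a$ in place of $\kappa$; it still satisfies \eqref{Close}. Put $Q_i:=E_{i,1}\cdots E_{i,\nu}$. For a small $\tau>0$, chosen last, define $\A$ and $\B$ by
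\begin{equation}\label{Pair}
(\B x^{m-1})_i=x_iQ_i(x),\qquad(\A x^{m-1})_i=-\ell_i(x)Q_i(x)-\tau^{i-n-1}\Phi(x).
\end{equation}

\smallskip
{\it Step 1: $\B$ is positive definite.} Let $\|x\|=1$. We have $\B x^m=\sum_ix_i^2Q_i(x)$. Some $i$ has $x_i^2\geq1/n$, and its term is at least $n^{-1}(2n)^{-\nu}$ by \eqref{Close}. If $Q_i(x)<0$, then one factor is negative, so $x_i^2<1/(8n^2)$ and $|Q_i(x)|\leq(4n^2)^{-\nu}$. Therefore
$$
\B x^m\geq n^{-1}(2n)^{-\nu}-(4n^2)^{-\nu}>0 .
$$

\smallskip
{\it Step 2: the equations on a support.} Write $\lambda=-1/u$ and $f_i:=(u\ell_i-x_i)Q_i$. By \eqref{Pair},
\begin{equation}\label{Slack}
u\,w_i=f_i+\tau^{i-n-1}u\Phi .
\end{equation}
Fix a nonempty $J\subseteq N$, let $j=\min J$, and put $x_j=1$ and $x_i=0$ for $i\notin J$. Then $\ell_j=0$ and $f_j=-Q_j$. For $u\neq0$, invertible row operations turn the equations $w_i=0$, $i\in J$, into
\begin{equation}\label{Face}
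u\Phi=\tau^{n+1-j}Q_j,\qquad f_i=-\tau^{i-j}Q_j\quad(i\in J\setminus\{j\}).
\end{equation}
All exponents of $\tau$ are positive. As $\tau\to0$, this system tends to
\begin{equation}\label{Limit}
u\Phi=0,\qquad(u\ell_i-x_i)E_{i,1}\cdots E_{i,\nu}=0\quad(i\in J\setminus\{j\}).
\end{equation}

\smallskip
{\it Step 3: solutions of the limit system.} Take a type $(T,S)$ with $T\cup S=J$, and choose one factor $E_{i,a_i}$ for each $i\in S$. Replacing $E_i$ by $E_{i,a_i}$ is a small perturbation of \eqref{Type}. Hence the solutions of Lemma \ref{LemPhi}(1) and of Lemma \ref{LemTypes}(3) persist, together with their strict inequalities. We call them solutions of the first and of the second kind, respectively. Both kinds solve \eqref{Limit}, and both have $E_{i,a}>0$ for all $i\notin S$ and all $a$.

At each of them, exactly one factor of each equation in \eqref{Limit} vanishes. Indeed, $u>0$ for the first kind, and $\Phi>0$ for the second kind. For $i\in T\setminus\{j\}$ we have $Q_i>0$. For $i\in S$ we have $u\ell_i-x_i\neq0$, and
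$$
E_{i,a}=(\kappa_a-\kappa_{a_i})\|x\|^2\neq0\qquad\mbox{for }a\neq a_i .
$$
Thus all these solutions of \eqref{Limit} are nondegenerate, and different choices of factors give different solutions.

A type yields $(2\nu)^{|S|}(kd+1)$ solutions, or one fewer if $S=\emptyset$ and $k$ is odd. With $p=|J|$, we have
$$
\sum_{k=0}^{p-1}\binom{p-1}k(2\nu)^{p-1-k}(kd+1)=(p-1)d^{p-1}+d^{p-1}=pd^{p-1}.
$$
So we have found $pd^{p-1}$ solutions if $p$ is odd, and $pd^{p-1}-1$ if $p$ is even.

\smallskip
{\it Step 4: the sign conditions.} For small $\tau>0$, these solutions continue to distinct nondegenerate real solutions of \eqref{Face}, and $Q_i>0$ still holds for $i\notin S$. In particular $Q_j>0$. Solutions of the first kind keep $u>0$ and $x_i>0$ on $J$.

Solutions of the second kind keep $\Phi>0$, as well as $x_i>0$ for $i\in S$ and $\ell_i>0$ for $i>j$. The first equation of \eqref{Face} then gives $u>0$. For $i\in T\setminus\{j\}$, the other equations give
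$$
x_i=u\ell_i+\tau^{i-j}Q_j/Q_i>0 .
$$
So both kinds have $u>0$, $x\geq0$ and support $J$. For $i\notin J$, formulas \eqref{Slack} and \eqref{Face} yield
$$
u\,w_i=u\ell_iQ_i+\tau^{i-j}Q_j>0 .
$$
Hence every one of these solutions is a stable Pareto eigenpair of \eqref{Pair}.

There are $2^{n-1}-1$ nonempty subsets of $N$ of even size. Summing over $J$, we obtain $\delta_{m,n}-2^{n-1}+1$ distinct stable Pareto eigenpairs. They persist for a close generic pair, and $\B$ remains positive definite. By Lemma \ref{LemSimple}(1), distinct eigenpairs of a generic pair have distinct eigenvalues. This proves the theorem.
\qed\end{proof}

\begin{remark}
For a generic extremal pair, the $2^{n-1}-1$ remaining roots of $\chi$ must supply an eigenvalue to each of the $2^{n-1}-1$ mixed classes. Consequently, all eigenvalues of all principal subpairs are real, and TGEiCP has exactly one eigenvalue on every orthant other than $\R^n_+$ and $-\R^n_+$.
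\end{remark}

Theorems \ref{ThGeneral} and \ref{ThSharp} determine the loss up to a constant factor for two larger classes. The second of them corresponds to the standing assumption of \cite{LHQ16}.

\begin{corollary}
Let $n\geq3$, and let $m\geq m_0(n)$ be even. Let $\pi$ be the maximum number of Pareto eigenvalues, taken either over all regular pairs or over the regular pairs with $\B$ strictly copositive. Then
$$
\frac{2^{n-2}-1}6\leq nm^{n-1}-\pi\leq2^{n-1}-1 .
$$
\end{corollary}

We finally consider a cone $K=V\R^p_+$, where $V\in\R^{n\times p}$ has linearly independent columns. As shown in the proof of \cite[Theorem 4.2]{LHQ16}, the $K$-eigenvalues of $(\A,\B)$ are the Pareto eigenvalues of the {\it reduced pair} $V^\top\A(Vy)^{m-1}$, $V^\top\B(Vy)^{m-1}$ of dimension $p$.

\begin{corollary}
Let $m$ be even and $K$ as above. If $\B$ is positive definite and the reduced pair is regular, then $(\A,\B)$ has at most $pm^{p-1}-2^{p-1}+1$ $K$-eigenvalues. For $m\geq m_0(p)$, this bound is attained on every such cone.
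\end{corollary}

\begin{proof}
The second tensor of the reduced pair is positive definite, so Theorem \ref{ThDefinite} applies. For sharpness, complete $V$ to an invertible matrix $W$. The substitution $\B\mapsto W^\top\B(Wy)^{m-1}$ is invertible and preserves positive definiteness. In the coordinates $y$, take the direct sum of an extremal pair of dimension $p$ and the pair $(0,\mathcal I)$ of dimension $n-p$.
\qed\end{proof}

\section{Conclusions}\label{SecCon}

For regular pairs of even order, the sign conditions of TGEiCP remove exponentially many of the $nm^{n-1}$ solutions allowed by the algebraic count. When $\B$ is positive definite and the order is large in terms of the dimension, the unavoidable loss is exactly $2^{n-1}-1$, one eigenvalue for each other pair of opposite orthants.

Several questions remain open. We do not know the smallest possible $m_0(n)$, or whether it can be chosen independent of $n$. Theorem \ref{ThDefinite} applies to $\B=\mathcal I$ and to regular symmetric pairs with $\B$ positive definite, but our construction stays in neither class. For $m=2$, $n=4$ and $B=I$, the bound is $25$ while the true maximum is $23$ \cite{Ad26}. Finally, for strictly copositive or arbitrary $\B$, our results determine the loss in large even order only up to a constant factor.

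\end{document}
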